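\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title{\textbf{An Exact Criterion for the Strong Convergence of Remotest Operator Control String-Averaging Methods}}
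\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The remotest operator control dynamic string-averaging (ROC DSA) method seeks a common fixed point of $m$ cutters in a Hilbert space. Censor, Nisenbaum and Reich proved its strong convergence for boundedly regular cutters with a boundedly regular family of fixed point sets, assuming that every iteration covers all the indices and that the weights are bounded away from zero. We keep their hypotheses on the operators and determine all the sequences of strings and weights for which the conclusion holds. The necessary and sufficient condition is the divergence of a series over disjoint intervals of iterations. It resembles quasi-cyclic control, but the length of an interval is replaced by a measure of how much the operators alternate in it. We also find the exact condition when prescribed subfamilies of the fixed point sets are boundedly regular as well. It follows that for $m\le3$ the method converges as soon as every index has infinite total weight, and that this is false for every $m\ge4$. It becomes true again if the subfamilies of at most $m-2$ sets are boundedly regular, and $m-2$ cannot be lowered. This weakens the innate bounded regularity assumed in the known theorems on unrestricted products.
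\end{abstract}

\noindent Keywords: String-averaging; Remotest operator control; Common fixed point problem; Bounded regularity; Quasi-cyclic control; Unrestricted products.

\section{Introduction}

A string-averaging (SA) method \cite{CEH} arranges the indices of a family of operators in strings, processes the strings in parallel, and averages the outcomes. In the remotest operator control dynamic SA (ROC DSA) method of Censor, Nisenbaum and Reich \cite{CNR}, each string applies only that operator of it which moves the current iterate the most. Sequential, block-iterative and greedy methods are all special cases. The method is meant for the common fixed point problem (CFPP), that is, for finding a point of $F:=\bigcap_{i=1}^m\Fix T_i\ne\emptyset$.

The main theorem of \cite{CNR}, Theorem 17 there, concerns boundedly regular cutters whose fixed point sets form a boundedly regular family. It asserts strong convergence to a point of $F$ when the strings of each iteration contain all the indices and all the weights are at least some $\Delta>0$.

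Earlier work relaxes such requirements in two ways. The first retains bounded regularity and limits the time between appearances of an index. This is done with intermittent controls by Bauschke and Borwein \cite{BB} and, for a scheme which selects the most violated constraints from a block, by Kolobov, Reich and Zalas \cite[Theorem 16]{KRZ}; see Barshad and Censor \cite{BC} for a recent result with infinitely many operators. The quasi-cyclic controls of Tseng and Bertsekas \cite{TB}, see also \cite{Tseng,Combettes}, allow windows $Q_j$ of growing lengths, each containing all the indices, as long as $\sum_j1/|Q_j|=\infty$.

The second way frees the control and asks for more regularity. In finite dimensions it is enough that each index have infinite total weight. This is due to Aharoni and Censor \cite{AC} for projections, see also \cite{Szwarc}, and to Censor, Reem and Zaknoon \cite{CRZ} for continuous cutters; the latter authors mention the infinite-dimensional case as a direction for further work. In Hilbert space, Bauschke \cite{Bauschke} and Bauschke, Noll and Phan \cite[Theorem 7.14]{BNP} proved strong convergence of unrestricted sequential products under \emph{innate} bounded regularity, which means that every subfamily of the sets is boundedly regular.

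These results give sufficient conditions. We give one which, under the hypotheses of \cite{CNR} on the operators, is also necessary. For an interval $Q$ of iterations, add up the weights that each index receives in $Q$. Let $\mu(Q)$ be the smallest of these $m$ totals and $\nu(Q)$ the second largest. Let $\nu_L(Q)$ be the largest $M$ such that $Q$ contains $L$ disjoint intervals on each of which $\nu\ge M$. Theorem \ref{thm:main} shows that given strings and weights yield strong convergence to a solution of every such problem \emph{if and only if}
\[
\sum_j\min\Big\{\mu(Q_j),\frac1{1+\nu_L(Q_j)}\Big\}=\infty
\]
for some $L$ and some pairwise disjoint intervals $Q_j$. The theorem is proved for a range of regularity hypotheses, from bounded regularity to innate bounded regularity, and so connects the two groups of results above.

The sufficiency proof develops an idea found in \cite{AC,Bauschke}: iterates which come close to the intersection of a subfamily cannot be driven away by the operators of that subfamily. The necessity proof makes the iterates drift along an orthonormal sequence, as do the examples of Hundal \cite{Hundal} and of Kopeck\'a and Paszkiewicz \cite{KP}. The additional difficulty here is that the strings and weights are given in advance and the sets must be regular.

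Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:scheme} describes the method and the quantities which enter the criterion. The results are proved in Section \ref{sec:main}, and Section \ref{sec:concl} comments on their scope.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert space, $\NN=\{0,1,2,\dots\}$ and $I=\{1,\dots,m\}$ with $m\ge2$. An \emph{interval} is a finite, possibly empty, set of consecutive elements of $\NN$, and $[p,q):=\{k\in\NN\mid p\le k<q\}$. A maximum over the empty set is $0$. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $d(\cdot,C)$ for the distance to $C$, which is a $1$-Lipschitz function.

\begin{defn}
An operator $T:\HH\to\HH$ with $\Fix T\neq\emptyset$ is a \emph{cutter} if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\HH$ and $z\in\Fix T$. It is \emph{boundedly regular} (BR) if $\|Tu^n-u^n\|\to0$ implies $d(u^n,\Fix T)\to0$ for every bounded sequence $(u^n)$.
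\end{defn}

Metric projections are BR cutters. The fixed point set of a cutter is closed and convex, and the cutter inequality is equivalent to
\begin{equation}\label{eq:sqne}
\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2;
\end{equation}
see \cite[Chapter 2]{Cegielski}. Given cutters $(T_i)_{i\in I}$ and $J\subseteq I$, we put
\[
F_i:=\Fix T_i,\quad F_J:=\bigcap_{j\in J}F_j,\quad F:=F_I,\quad d_i(x):=d(x,F_i),\quad r_i(x):=\|T_ix-x\|,
\]
with $F_\emptyset:=\HH$.

\begin{defn}
Let $F_J\ne\emptyset$. The family $(F_j)_{j\in J}$ is \emph{boundedly regular} if $\max_{j\in J}d_j(u^n)\to0$ implies $d(u^n,F_J)\to0$ for every bounded sequence $(u^n)$.
\end{defn}

This is automatic when $|J|\le1$. The next definition records which subfamilies are assumed to be boundedly regular.

\begin{defn}
A \emph{regularity pattern} is a pair $(\KK,\UU)$ of collections of subsets of $I$ such that
\begin{itemize}
\item[(i)] $\KK$ contains all the singletons and is closed under taking subsets;
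\item[(ii)] $\UU$ contains $I$, does not contain $\emptyset$, and is closed under taking supersets.
\end{itemize}
A \emph{$(\KK,\UU)$-problem} is a family $(T_i)_{i\in I}$ of BR cutters on some real Hilbert space such that $F\ne\emptyset$ and $(F_j)_{j\in J}$ is boundedly regular for every $J\in\KK\cup\UU$.
\end{defn}

The \emph{basic pattern}, $\KK=\{J\mid|J|\le1\}$ and $\UU=\{I\}$, gives exactly the problems of \cite[Theorem 17]{CNR}. Taking $\KK=2^I$ gives innate bounded regularity.

\section{The ROC DSA Algorithmic Scheme}\label{sec:scheme}

\subsection{The method}

A \emph{string} is a nonempty subset of $I$. Its order would serve only to break ties, and our results hold for every tie-breaking rule. A \emph{schedule} specifies, for each $k\in\NN$, a finite family of strings $\Omega_k=(I_{k,t})_t$ and weights $\omega_{k,t}>0$ with $\sum_t\omega_{k,t}=1$. The family $\Omega_k$ is \emph{fit} if its union is $I$. We assume neither fitness nor a lower bound on the weights.

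\begin{algorithm}[H]
\caption{\textbf{The ROC DSA method} \cite[Algorithm 5]{CNR} \textbf{with an arbitrary schedule}}\label{alg}
Initialization: Take any $x^0\in\HH$.\\
Iterative Step: For every $t$, select an index $i(k,t)\in I_{k,t}$ which maximizes $r_i(x^k)$ over $i\in I_{k,t}$, and set
\[
x^{k+1}=\sum_t\omega_{k,t}\,T_{i(k,t)}x^k.
\]
\end{algorithm}

\subsection{Coverage and alternation}

Fix a schedule and a regularity pattern. The weight of the index $i$ at iteration $k$, and its total weight on an interval $W$, are
\[
a_k(i):=\sum_{t:\ i\in I_{k,t}}\omega_{k,t}\in[0,1],\qquad A(W,i):=\sum_{k\in W}a_k(i).
\]
They do not depend on which indices are actually selected.

\begin{defn}
For an interval $W$, let
\[
\mu(W):=\max_{J\in\UU}\ \min_{i\in J}A(W,i),\qquad \nu(W):=\max_{S\subseteq I,\ S\notin\KK}\ \min_{i\in S}A(W,i).
\]
For an integer $L\ge1$, let $\nu_L(W)$ be the maximum of $\min_l\nu(V_l)$ over all pairwise disjoint intervals $V_1,\dots,V_L\subseteq W$. We call $\mu(W)$ the \emph{coverage} and $\nu_L(W)$ the \emph{$L$-fold alternation} of $W$, and set
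\[
\chi_L(W):=\min\Big\{\mu(W),\frac1{1+\nu_L(W)}\Big\}.
\]
\end{defn}

For the basic pattern these are the quantities described in the Introduction.

\begin{example}
Take the basic pattern, $m=3$, and one operator per iteration. If $W$ consists of $n\ge1$ uses of $T_1$, then $n$ uses of $T_2$, then one use of $T_3$, we have $\mu(W)=1$, $\nu(W)=n$ and $\nu_3(W)=0$. For the order $1,2,1,2,\dots,1,2,3$ with the same totals, $\mu$ and $\nu$ are unchanged, but $\nu_L(W)\ge\lfloor n/L\rfloor$ for every $L$.
\end{example}

\begin{lem}\label{lem:elem}
\begin{itemize}
\item[(i)] Both $\mu$ and $\nu_L$ are nondecreasing with respect to inclusion, and $\nu_{L+1}(W)\le\nu_L(W)\le\nu_1(W)=\nu(W)\le|W|$.
\item[(ii)] Deleting an end-point of $W$ lowers $\nu_L(W)$ by at most $1$.
\item[(iii)] If $W$ consists of an interval $W'$, one point, and an interval $W''$, in this order, then $\nu_{2L}(W)\le\max\{\nu_L(W'),\nu_L(W'')\}$.
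\item[(iv)] $W$ can be split into $n$ consecutive intervals on each of which $\nu_L\ge\nu_{nL}(W)$.
\end{itemize}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from $0\le a_k(i)\le1$. In (iii), at most one of $2L$ disjoint subintervals contains the separating point, so at least $L$ of them lie on one side of it. For (iv), arrange $nL$ optimal subintervals in $n$ consecutive groups of $L$.
\end{proof}

\subsection{Conditions on the schedule}

We consider the following two conditions.
\begin{itemize}
\item[(C1)] $\sum_{k\in\NN}a_k(i)=\infty$ for every $i\in I$.
\item[(C2)] There are $L\ge1$ and pairwise disjoint intervals $(Q_j)_{j\in\NN}$ with $\sum_j\chi_L(Q_j)=\infty$.
\end{itemize}
If $\UU=\{I\}$, then (C2) implies (C1), because $\chi_L(Q_j)\le A(Q_j,i)$ for every $i$. The obstruction to convergence will turn out to be the following.

\begin{defn}
An \emph{escape partition} is a partition of $\NN$ into consecutive nonempty intervals $W_0,W_1,\dots$ such that
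\begin{equation}\label{eq:escape}
\sum_n\mu(W_n\cup W_{n+1})<\infty\qquad\text{and}\qquad\sum_n\frac1{1+\nu_L(W_n)}<\infty\quad\text{for every }L\ge1.
\end{equation}
\end{defn}

\section{Main Results}\label{sec:main}

We prepare the main theorem in three stages. Lemmata \ref{lem:energy}--\ref{lem:cost} give the sufficiency of (C1) and (C2). Lemma \ref{lem:dual} produces an escape partition when (C2) fails, and Proposition \ref{prop:counter} turns it into a divergent sequence of iterates.

In the first three lemmata, $(x^k)$ is generated by Algorithm \ref{alg} for a $(\KK,\UU)$-problem, and
\[
\EE_k:=\sum_t\omega_{k,t}\,r_{i(k,t)}(x^k)^2,\qquad\EE(W):=\sum_{k\in W}\EE_k.
\]

\begin{lem}\label{lem:energy}
The sequence $(x^k)$ is bounded, $\sum_k\EE_k<\infty$, and
\begin{equation}\label{eq:energy}
\|x^{k+1}-x^k\|^2\le\EE_k,\qquad a_k(i)\,r_i(x^k)^2\le\EE_k\quad(i\in I).
\end{equation}
For every $\delta>0$ there is $\varphi(\delta)>0$ such that, for all $i$ and $k$,
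\begin{equation}\label{eq:phi}
d_i(x^k)\ge\delta\ \Longrightarrow\ r_i(x^k)\ge\varphi(\delta).
\end{equation}
For all $J\subseteq I$ and $p\le q$,
\begin{equation}\label{eq:move}
\|x^q-x^p\|\le2d(x^p,F_J)+\sum_{i\notin J}\ \sum_{k\in[p,q)}a_k(i)\,r_i(x^k).
\end{equation}
\end{lem}

\begin{proof}
As in \cite[Lemma 14]{CNR}, convexity of $\|\cdot\|^2$ and \eqref{eq:sqne} give $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\EE_k$ for $z\in F$. This yields boundedness and summability. The first inequality in \eqref{eq:energy} also follows from convexity. The second holds because $r_{i(k,t)}(x^k)\ge r_i(x^k)$ whenever $i\in I_{k,t}$. Statement \eqref{eq:phi} is the BR property on the bounded set $\{x^k\mid k\in\NN\}$.

For \eqref{eq:move}, let $z:=P_{F_J}x^p$. Then $\|T_ix^k-z\|\le\|x^k-z\|$ for $i\in J$, and $\|T_ix^k-z\|\le\|x^k-z\|+r_i(x^k)$ for $i\notin J$. The strings which select $i$ have total weight at most $a_k(i)$, so
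\[
\|x^{k+1}-z\|\le\|x^k-z\|+\sum_{i\notin J}a_k(i)\,r_i(x^k).
\]
Sum over $k\in[p,q)$ and use the triangle inequality.
\end{proof}

\begin{lem}\label{lem:trap}
Let $V_n=[p_n,q_n)$ with $p_n\le q_n$ and $p_n\to\infty$, and let $J\in\KK\cup\UU$. Assume that $d_j(x^{p_n})\to0$ for all $j\in J$, and that each $i\notin J$ satisfies
\[
\text{(1) }\ \liminf_nd_i(x^{p_n})>0\qquad\text{or}\qquad\text{(2) }\ A(V_n,i)\,\EE(V_n)\to0.
\]
Then $\|x^{q_n}-x^{p_n}\|\to0$.
\end{lem}

\begin{proof}
Otherwise, along a subsequence, there is $\delta>0$ such that $\|x^{q_n}-x^{p_n}\|\ge\delta$ and $d_i(x^{p_n})\ge2\delta$ for all $i$ satisfying (1). Shortening $V_n$ preserves (2), so we may also assume that $\|x^k-x^{p_n}\|<\delta$ for $k\in V_n$. If $i$ satisfies (1), then $d_i(x^k)\ge\delta$ on $V_n$, and \eqref{eq:energy} and \eqref{eq:phi} give
\[
\sum_{k\in V_n}a_k(i)\,r_i(x^k)\le\EE(V_n)/\varphi(\delta)\to0.
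\]
If $i$ satisfies (2), the same sum is at most $(A(V_n,i)\EE(V_n))^{1/2}\to0$ by the Cauchy--Schwarz inequality. Finally, $d(x^{p_n},F_J)\to0$ by bounded regularity. This contradicts \eqref{eq:move}.
\end{proof}

\begin{lem}\label{lem:cost}
Suppose that $(x^k)$ is not a Cauchy sequence, and let $L\ge1$. Then there are $C>0$ and $k_0\in\NN$ such that $\chi_L(Q)\le C\,\EE(Q)$ for every interval $Q\subseteq[k_0,\infty)$.
\end{lem}

\begin{proof}
We first claim that there is $\delta>0$ such that, for all large $k$,
\begin{equation}\label{eq:far}
\text{every $J\in\UU$ contains an index $j$ with }d_j(x^k)\ge2\delta.
\end{equation}
If not, there are $p_n\to\infty$ such that all the sequences $(d_i(x^{p_n}))_n$ converge and the set $Z:=\{i\mid d_i(x^{p_n})\to0\}$ contains a member of $\UU$. Thus $Z\in\UU$. Since $(x^k)$ is not Cauchy, there are $q_n>p_n$ with $\inf_n\|x^{q_n}-x^{p_n}\|>0$. This contradicts Lemma \ref{lem:trap} with $J=Z$.

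Next we claim that there is $\kappa>0$ such that, for all large $p$ and all $q>p$,
\begin{equation}\label{eq:kappa}
\|x^q-x^p\|\ge\frac{\delta}{2L}\ \Longrightarrow\ \nu([p,q))\,\EE([p,q))\ge\kappa.
\end{equation}
If not, there are $V_n=[p_n,q_n)$ with $p_n\to\infty$, $\|x^{q_n}-x^{p_n}\|\ge\delta/(2L)$ and $\nu(V_n)\EE(V_n)\to0$. By the definition of $\nu$, the set $\{i\mid A(V_n,i)>\nu(V_n)\}$ belongs to $\KK$. Pass to a subsequence along which this set is a fixed $K$ and all the sequences $(d_i(x^{p_n}))_n$ converge, and define $Z$ as before. Then $K\cap Z\in\KK$, every $i\notin Z$ satisfies (1), and every $i\notin K$ satisfies (2). This contradicts Lemma \ref{lem:trap} with $J=K\cap Z$.

Choose $k_0$ from which on \eqref{eq:far}, \eqref{eq:kappa} and $\|x^{k+1}-x^k\|\le\delta/(2L)$ hold. Let $Q\subseteq[k_0,\infty)$ be a nonempty interval with first element $p$. If $\|x^k-x^p\|<\delta$ for all $k\in Q$, then by \eqref{eq:far} every $J\in\UU$ contains a $j$ with $d_j(x^k)\ge\delta$ throughout $Q$. Hence $\mu(Q)\le\EE(Q)/\varphi(\delta)^2$ by \eqref{eq:energy} and \eqref{eq:phi}.

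Otherwise, for $l=0,\dots,L$, let $q_l$ be the first $k\in Q$ with $\|x^k-x^p\|\ge l\delta/L$. Then $\|x^{q_l}-x^p\|\le(l+\frac12)\delta/L$, so $\|x^{q_{l+1}}-x^{q_l}\|\ge\delta/(2L)$ for $l<L$. Applying \eqref{eq:kappa} to the $L$ disjoint intervals $[q_l,q_{l+1})$ gives $\nu_L(Q)\EE(Q)\ge\kappa$. Thus $C:=\max\{\varphi(\delta)^{-2},\kappa^{-1}\}$ serves in both cases.
\end{proof}

The next lemma concerns the schedule alone.

\begin{lem}\label{lem:dual}
If (C1) holds and (C2) fails, then there is an escape partition.
\end{lem}

\begin{proof}
Let $\Theta_L(k)$ be the supremum of $\sum_j\chi_L(Q_j)$ over finite families of disjoint intervals in $[k,\infty)$. Then $\Theta_L(k)\to0$ as $k\to\infty$, since otherwise a succession of such families would give (C2). Choose $0=\tau_1<\tau_2<\cdots$ with $\Theta_{2L}(\tau_L)\le2^{-L}$ for $L\ge2$, and put $\ell(k):=L$ for $k\in[\tau_L,\tau_{L+1})$. Since $\chi_L$ is nondecreasing in $L$,
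\begin{equation}\label{eq:diag}
\sum_j\chi_{2\ell_j}(Q_j)<\infty\quad\text{whenever the $Q_j$ are disjoint and nonempty and }1\le\ell_j\le\ell(\min Q_j).
\end{equation}

\emph{Step 1: intervals of small coverage.} Let $q_0:=0$. Given $q_j$, put $\ell_j:=\ell(q_j)$ and let $c_j\ge q_j$ be the least integer for which $Q_j:=[q_j,c_j+1)$ satisfies
\[
\mu(Q_j)\big(1+\nu_{2\ell_j}(Q_j)\big)\ge1.
\]
It exists by (C1). Put $q_{j+1}:=c_j+1$, $C_j:=[q_j,c_j)$ and $N_j:=\lfloor\nu_{2\ell_j}(C_j)\rfloor$. By Lemma \ref{lem:elem}(ii), $\chi_{2\ell_j}(Q_j)=1/(1+\nu_{2\ell_j}(Q_j))\ge1/(N_j+3)$. By the minimality of $c_j$, $\mu(C_j)\le1/(1+N_j)$. So \eqref{eq:diag} gives
\begin{equation}\label{eq:Nj}
\sum_j\mu(C_j)\le\sum_j\frac1{1+N_j}<\infty.
\end{equation}

\emph{Step 2: crossing the points $c_j$.} By Lemma \ref{lem:elem}(iv), split $C_j$ into a left part $C_j'$ and a right part $C_j''$, both with $\nu_{\ell_j}\ge N_j$. For an integer $0\le M\le\min\{N_j,N_{j+1}\}$, let $B_j^-(M)$ be the shortest final segment of $C_j''$, and $B_j^+(M)$ the shortest initial segment of $C_{j+1}'$, on which $\nu_{\ell_j}\ge M$. The latter exists because $\ell_j\le\ell_{j+1}$. Put
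\[
G_j(M):=B_j^-(M)\cup\{c_j\}\cup B_j^+(M).
\]
These intervals are disjoint for different $j$, and $\min G_j(M)\ge q_j$. Lemma \ref{lem:elem}(ii) and (iii) give $\nu_{2\ell_j}(G_j(M))\le M+1$.

Let $M_j$ be the largest $M$ in the stated range with $M\mu(G_j(M))\le1$. Either $M_j=\min\{N_j,N_{j+1}\}$, or $\mu(G_j(M_j+1))>1/(M_j+1)$, and then $\chi_{2\ell_j}(G_j(M_j+1))\ge1/(M_j+3)$. By \eqref{eq:Nj} and \eqref{eq:diag}, $\sum_j1/(1+M_j)<\infty$. Choose $j_0$ such that $M_j\ge1$ and $\ell_j\ge3$ for $j\ge j_0$. Then
\begin{equation}\label{eq:Mj}
\sum_{j\ge j_0}\mu(G_j(M_j))\le\sum_{j\ge j_0}\frac1{M_j}<\infty.
\end{equation}

\emph{Step 3: the partition.} For $j\ge j_0$, split each of $B_j^-(M_j)$ and $B_j^+(M_j)$ into three consecutive pieces on which $\nu_{\lfloor\ell_j/3\rfloor}\ge M_j$. Let $W_0,W_1,\dots$ list, in increasing order, the middle pieces and the maximal intervals of the complement of their union. Each $W_n$ contains one of the pieces, there are six pieces for each $j$, and $\ell_j\to\infty$. Hence \eqref{eq:Mj} gives the second condition in \eqref{eq:escape}. For $n\ge1$, the union $W_n\cup W_{n+1}$ lies in $G_j(M_j)$ or in $C_{j+1}$ for some $j\ge j_0$, and each of these intervals is needed for at most two values of $n$. So the first condition follows from \eqref{eq:Nj} and \eqref{eq:Mj}.
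\end{proof}

The divergent example is assembled from finite-dimensional blocks. Let $X$ be the Euclidean space of vectors $u=(\xi,(\zeta_K)_{K\in\KK})$, and let $e:=(1,0)\in X$. For an integer $s\ge2$ and a nonempty $J\subseteq I$, define the subspace
\[
Y_J^s:=\Big\{u\in X\ \Big|\ \zeta_K=0\text{ unless }K\supseteq J,\ \text{ and }\ \sum_{K\in\KK}\zeta_K=\xi/s\Big\},
\]
and write $Y_i^s:=Y_{\{i\}}^s$. Directly from the definition,
\begin{equation}\label{eq:Y}
Y_J^s=\bigcap_{j\in J}Y_j^s,\qquad Y_J^s=\{0\}\ \text{ if }J\notin\KK,\qquad d(e,Y_i^s)\le1/s.
\end{equation}

\begin{lem}\label{lem:block}
If $\emptyset\ne J\in\KK$, then $d(u,Y_J^s)\le3|\KK|\max_{j\in J}d(u,Y_j^s)$ for all $u\in X$ and $s\ge2$.
\end{lem}

\begin{proof}
Let $\delta$ denote the maximum and let $N:=|\KK|\ge2$. Then $|\zeta_K|\le\delta$ whenever $K\not\supseteq J$, and $|\sum_K\zeta_K-\xi/s|\le\sqrt{N+1}\,\delta\le N\delta$. Setting to zero all $\zeta_K$ with $K\not\supseteq J$ moves $u$ by at most $N\delta$. A change of at most $2N\delta$ in $\zeta_J$ then brings it into $Y_J^s$.
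\end{proof}

\begin{lem}\label{lem:arcs}
Put $\lambda_s:=1-1/s$. For every $s\ge2$ there are an integer $L_s\ge1$ and a number $\Lambda_s\ge1$ with the following property. For each $s'\in\{s,s+1\}$ and each $S\subseteq I$ with $S\notin\KK$, there are indices $i_1,\dots,i_{L_s}\in S$ and $\Lambda_s$-Lipschitz maps $\Gamma_1,\dots,\Gamma_{L_s}$ from the real segment $[0,1]$ into the unit sphere of $\RR\oplus X\oplus X$ such that:
\begin{itemize}
\item[(i)] $\Gamma_1(0)=(\sqrt{1-\lambda_s^2},\lambda_se,0)$, $\Gamma_{L_s}(1)=(\sqrt{1-\lambda_{s'}^2},0,\lambda_{s'}e)$, and $\Gamma_l(1)=\Gamma_{l+1}(0)$ for $l<L_s$;
\item[(ii)] the difference of any two points of $\Gamma_l$ is orthogonal to $\{0\}\oplus Y_{i_l}^s\oplus Y_{i_l}^{s'}$;
\item[(iii)] every point of $\Gamma_l$ has an $X\oplus X$ component of norm at most $1-1/(2s)$, and lies within $4/\sqrt s$ of a point $(0,e\cos\theta,e\sin\theta)$.
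\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:Y}, the subspaces $Y_i^s\oplus Y_i^{s'}$, $i\in S$, of the finite-dimensional space $X\oplus X$ intersect in $\{0\}$. Their orthogonal complements therefore span it, and there are linear maps $\Pi_i:X\oplus X\to(Y_i^s\oplus Y_i^{s'})^\perp$ whose sum over $i\in S$ is the identity.

Consider the curve $\lambda(\theta)(e\cos\theta,e\sin\theta)$, $0\le\theta\le\pi/2$, where $\lambda$ is affine and goes from $\lambda_s$ to $\lambda_{s'}$. Its points have norm at most $1-1/(s+1)<1-1/(2s)$. Inscribe a polygon in it, and replace each edge vector $g$ by the successive edge vectors $\Pi_ig$, $i\in S$. If the mesh is small enough, every point $u$ of the new polygon satisfies $\|u\|\le1-1/(2s)$ and lies within $2/s$ of some $(e\cos\theta,e\sin\theta)$. In particular, $1-\|u\|^2\le4/s$.

Lift the edges by $u\mapsto(\sqrt{1-\|u\|^2},u)$, which is Lipschitz on $\|u\|\le1-1/(2s)$. The resulting arcs satisfy (i)--(iii). There are finitely many pairs $(s',S)$, so after adding constant arcs we can use common values $L_s$ and $\Lambda_s$.
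\end{proof}

\begin{prop}\label{prop:counter}
Suppose that there is an escape partition. Then there are a $(\KK,\UU)$-problem with continuous cutters on a separable Hilbert space and a starting point for which the sequence generated by Algorithm \ref{alg} has no strongly convergent subsequence.
\end{prop}

\begin{proof}
\emph{Step 1: parameters.} Let $(W_n)$ be an escape partition. For $n\ge1$ put
\begin{equation}\label{eq:Dn}
\mu_n:=\mu(W_{n-1}\cup W_n),\qquad D_n:=\{i\in I\mid A(W_{n-1}\cup W_n,i)\le\mu_n\}.
\end{equation}
Then $\sum_n\mu_n<\infty$, and $D_n$ meets every member of $\UU$. By \eqref{eq:escape} there are integers $1\le n_2<n_3<\cdots$ such that $m(\mu_n+\mu_{n+1})\le1/4$ for $n\ge n_2$, and
\begin{equation}\label{eq:levels}
\sum_{n\ge n_s}\frac{16sL_s\Lambda_s^2}{\nu_{2^mL_s}(W_n)}\le2^{-s}\qquad(s\ge2).
\end{equation}
For $n_s\le n<n_{s+1}$ put $s_n:=s$ and $M_n:=\nu_{2^mL_s}(W_n)$. Thus $s_n\to\infty$, $s_{n+1}\in\{s_n,s_n+1\}$ and $M_n\ge16s_n\Lambda_{s_n}$.

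\emph{Step 2: the sets.} Let $\HH:=\RR\oplus\bigoplus_{n\ge n_2}X_n$, where each $X_n$ is a copy of $X$, and let $\BB$ be its closed unit ball. Define
\[
Y_i:=\{0\}\oplus\bigoplus_{n\ge n_2}Y_{n,i},\qquad Y_{n,i}:=\begin{cases}\{0\},&i\in D_n,\\ Y_i^{s_n},&i\notin D_n,\end{cases}\qquad F_i:=Y_i\cap\BB.
\]
All the $F_i$ contain $0$. Let $\emptyset\ne J\in\KK\cup\UU$, $Y_J:=\bigcap_{j\in J}Y_j$, $x\in\HH$ and $\delta:=\max_{j\in J}d(x,F_j)$. In each summand of $\HH$, either the component of some $Y_j$, $j\in J$, is $\{0\}$, or $J\in\KK$ and Lemma \ref{lem:block} applies. In both cases the inequality of that lemma holds for the components. Squaring and summing gives $d(x,Y_J)\le3|\KK|\sqrt m\,\delta$. Since $\|P_{Y_J}x\|\le\|x\|\le1+\delta$, we obtain
\begin{equation}\label{eq:linreg}
d(x,F_J)\le\big(3|\KK|\sqrt m+1\big)\max_{j\in J}d(x,F_j).
\end{equation}
So $(F_j)_{j\in J}$ is boundedly regular.

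\emph{Step 3: the directions of the iterates.} Fix $n\ge n_2$, and write $s:=s_n$, $\eta:=1/(2s)$ and $D:=D_n\cup D_{n+1}$. For $k\in W_n$ let $\alpha_k$ be the total weight of the strings of $\Omega_k$ which meet $D$. By \eqref{eq:Dn},
\begin{equation}\label{eq:alpha}
\sum_{k\in W_n}\alpha_k\le m(\mu_n+\mu_{n+1})\le1/4.
\end{equation}
The interval $W_n$ contains $2^mL_s$ disjoint intervals with $\nu\ge M_n$. For at least $L_s$ of them, the maximum defining $\nu$ is attained at one and the same $S\notin\KK$. Enlarging these, we split $W_n$ into consecutive intervals $V_1,\dots,V_{L_s}$ with $A(V_l,i)\ge M_n$ for all $l$ and all $i\in S$. By \eqref{eq:alpha}, $S\cap D=\emptyset$. Take the indices $i_l$ and the arcs $\Gamma_l$ of Lemma \ref{lem:arcs} for this $S$ and $s'=s_{n+1}$, placed in $\RR\oplus X_n\oplus X_{n+1}$.

For $k\in V_l$ let $w_k$ be the total weight of the strings of $\Omega_k$ which contain $i_l$ and miss $D$. Put
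\[
R:=\sum_{k\in V_l}w_k,\qquad h:=\Lambda_s/R,\qquad\beta:=4h^2/\eta.
\]
These three numbers depend on $n$ and $l$. Since $R\ge M_n-1/4\ge M_n/2$, they satisfy
\begin{equation}\label{eq:beta}
0<\beta\le h\le\eta/4,\qquad R\beta\le16s\Lambda_s^2/M_n.
\end{equation}
Define the unit vectors
\[
y^k:=\Gamma_l\Big(\frac1R\sum_{k'\in V_l,\ k'<k}w_{k'}\Big),\qquad k\in V_l.
\]
Doing this for all $n$ and $l$ defines $y^k$ for $k\ge k^*:=\min W_{n_2}$. By Lemma \ref{lem:arcs}(i), $y^{k+1}=\Gamma_l(1)$ for the last $k$ of $V_l$, including the case $l=L_s$. Hence, for $k\in V_l$,
\begin{equation}\label{eq:y}
\|y^{k+1}-y^k\|\le hw_k,\qquad y^{k+1}-y^k\perp Y_{i_l},\qquad\|P_{Y_i}y^k\|\le1-\eta\quad(i\in I).
\end{equation}
By Lemma \ref{lem:arcs}(iii), $(y^k)$ converges weakly to $0$.

\emph{Step 4: the iterates.} For $k\in V_l$ put
\[
\gamma_{k,i}:=\begin{cases}1-\|P_{Y_i}y^k\|,&i\in D,\\ \beta,&i=i_l,\\ 2^{-k-1}\beta,&\text{otherwise.}\end{cases}
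\]
For $k<k^*$ put $y^k:=y^{k^*}$ and $\gamma_{k,i}:=1/4$ for all $i$. By \eqref{eq:beta} and \eqref{eq:y}, in all cases
\begin{equation}\label{eq:gamma}
0<\gamma_{k,i}\le1-\|P_{Y_i}y^k\|.
\end{equation}
Let $b_k:=\sum_t\omega_{k,t}\max_{i\in I_{k,t}}\gamma_{k,i}>0$. For $k<k^*$ we have $b_k=1/4$, and for $k\in V_l$ we have $b_k\le\alpha_k+w_k\beta+2^{-k-1}\beta\le1/2$. By \eqref{eq:levels}, \eqref{eq:alpha} and \eqref{eq:beta}, $\sum_kb_k<\infty$. We may therefore define
\[
\rho_k:=\prod_{k'\ge k}(1-b_{k'})^{-1},\qquad x^k:=\rho_ky^k.
\]
The norms $\rho_k$ decrease strictly to $1$, while $(x^k)$ converges weakly to $0$. So the points $x^k$ are distinct, lie outside $\BB$, and have no strongly convergent subsequence.

\emph{Step 5: the values of the operators at the iterates.} For $k\in V_l$ put $v_k:=(1-b_k)(y^{k+1}-y^k)/w_k$ if $w_k>0$, and $v_k:=0$ otherwise. By \eqref{eq:y}, and since the $y^k$ are unit vectors,
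\[
w_kv_k=(1-b_k)(y^{k+1}-y^k),\qquad\|v_k\|\le h,\qquad v_k\perp Y_{i_l},\qquad\langle v_k,y^k\rangle\le0.
\]
The intended value of $T_ix^k$ is $x^k+g_i^k$, where
\[
g_i^k:=\begin{cases}\rho_k(v_k-\beta y^k),&\text{if $k\in V_l$ and }i=i_l,\\ -\rho_k\gamma_{k,i}\,y^k,&\text{in all other cases.}\end{cases}
\]
Note that $\|g_i^k\|\ge\gamma_{k,i}$ always.

With these values, Algorithm \ref{alg} takes $x^k$ to $x^{k+1}$. This is clear for $k<k^*$. For $k\in V_l$, the number $\|g_i^k\|/\rho_k$ equals $\gamma_{k,i}\ge\eta$ if $i\in D$, lies between $\beta$ and $h+\beta\le\eta/2$ if $i=i_l$, and is less than $\beta$ otherwise. So every string selects an index which maximizes $\gamma_{k,i}$ in it, and the strings which select $i_l$ have total weight $w_k$. The next iterate is thus
\[
(1-b_k)x^k+\rho_kw_kv_k=(1-b_k)\rho_ky^{k+1}=x^{k+1}.
\]

We also claim that
\begin{equation}\label{eq:half}
F_i\subseteq H_{k,i}:=\{z\in\HH\mid\langle g_i^k,z-x^k\rangle\ge\|g_i^k\|^2\}.
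\end{equation}
Let $z\in F_i$, so that $\langle y^k,z\rangle\le\|P_{Y_i}y^k\|\le\rho_k\|P_{Y_i}y^k\|$. If $k\in V_l$ and $i=i_l$, then
\[
\langle g_i^k,z-x^k\rangle\ge\rho_k\beta\big(\rho_k-\langle y^k,z\rangle\big)\ge\rho_k^2\beta\eta=4\rho_k^2h^2\ge\|g_i^k\|^2.
\]
In all other cases, \eqref{eq:gamma} gives $\langle g_i^k,z-x^k\rangle=\rho_k\gamma_{k,i}(\rho_k-\langle y^k,z\rangle)\ge\rho_k^2\gamma_{k,i}^2=\|g_i^k\|^2$. This proves \eqref{eq:half}. Observe that $P_{H_{k,i}}x^k=x^k+g_i^k$.

\emph{Step 6: the operators.} Choose radii $0<\varepsilon_k\le\frac12\min_i\gamma_{k,i}$, with $\varepsilon_k\to0$, so that the closed balls $O_k$ of center $x^k$ and radius $\varepsilon_k$ are pairwise disjoint and miss $\BB$. This is possible, and the balls form a locally finite family, because $(x^k)$ has no strong cluster point. Outside the balls let $T_i:=P_{F_i}$. For $x\in O_k$ let
\[
T_ix:=\psi(x)P_{H_{k,i}}x+(1-\psi(x))P_{F_i}x,\qquad\psi(x):=1-\|x-x^k\|/\varepsilon_k.
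\]
Then $T_i$ is continuous and $T_ix^k=x^k+g_i^k$. The function $u\mapsto\langle x-u,z-u\rangle$ is convex, so \eqref{eq:half} gives $\langle x-T_ix,z-T_ix\rangle\le0$ for all $x\in\HH$ and $z\in F_i$. For $x\in O_k$, \eqref{eq:half} also gives
\begin{equation}\label{eq:res}
r_i(x)\,d(x,F_i)\ge\langle x-T_ix,x-P_{F_i}x\rangle\ge d(x,H_{k,i})^2\ge\gamma_{k,i}^2/4>0.
\end{equation}
Hence $\Fix T_i=F_i$ and $T_i$ is a cutter.

It remains to show that $T_i$ is BR. For $k\in W_n$, $n\ge n_2$, we have
\begin{equation}\label{eq:dist}
d_i(y^k)\le\sqrt{2\gamma_{k,i}}+5/\sqrt{s_n}.
\end{equation}
Indeed, $d_i(y^k)=d(y^k,Y_i)$ since $\|y^k\|=1$. If $i\in D_n\cup D_{n+1}$, its square is $1-\|P_{Y_i}y^k\|^2\le2\gamma_{k,i}$. Otherwise it is at most $4/\sqrt{s_n}+1/s_n$, by Lemma \ref{lem:arcs}(iii) and \eqref{eq:Y}.

Now suppose that $(u^j)$ is bounded, $r_i(u^j)\to0$ and $\inf_jd_i(u^j)>0$. Since $r_i=d_i$ outside the balls, for large $j$ the point $u^j$ lies in some $O_{k_j}$. By \eqref{eq:res}, $\gamma_{k_j,i}\to0$, and so $k_j\to\infty$. Then $d_i(y^{k_j})\to0$ by \eqref{eq:dist}, while $\|u^j-y^{k_j}\|\le\varepsilon_{k_j}+\rho_{k_j}-1\to0$. This is a contradiction.
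\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
For every regularity pattern $(\KK,\UU)$ and every schedule, the following are equivalent.
\begin{itemize}
\item[(a)] For every $(\KK,\UU)$-problem, every sequence generated by Algorithm \ref{alg} converges strongly to a point of $F$.
\item[(b)] Conditions (C1) and (C2) hold.
\item[(c)] Condition (C1) holds and there is no escape partition.
\end{itemize}
The equivalence remains true if (a) is restricted to continuous cutters. For the basic pattern, (a) is equivalent to (C2) alone.
\end{thm}

\begin{proof}
(b)$\Rightarrow$(a). Take $L$ and $(Q_j)$ from (C2). If $(x^k)$ were not Cauchy, Lemma \ref{lem:cost} would give $\chi_L(Q_j)\le C\EE(Q_j)$ for all but finitely many $j$. This is impossible, because $\sum_j\EE(Q_j)\le\sum_k\EE_k<\infty$. So $x^k\to x^*$ for some $x^*\in\HH$. If $x^*\notin F_i$, then $r_i(x^k)$ is eventually bounded away from zero by \eqref{eq:phi}. Then \eqref{eq:energy} gives $\sum_ka_k(i)<\infty$, contrary to (C1). Hence $x^*\in F$.

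(a)$\Rightarrow$(c). By Proposition \ref{prop:counter} there is no escape partition. Suppose that $\sum_ka_k(i)<\infty$ for some $i$. On $\HH=\RR$ take $T_ix:=x/2$ and $T_jx:=x$ for $j\ne i$. This is a $(\KK,\UU)$-problem with $F=\{0\}$. Starting from $x^0=1$ we get $x^{k+1}=(1-a_k(i)/2)x^k$, and this sequence has a positive limit, contrary to (a). Both examples use only continuous cutters.

(c)$\Rightarrow$(b) is Lemma \ref{lem:dual}. The last assertion holds because (C2) implies (C1) when $\UU=\{I\}$.
\end{proof}

\begin{rem}\label{rem:relax}
The proof of (b)$\Rightarrow$(a) deals with one sequence at a time. The strings and weights may therefore be chosen during the run, provided that the resulting schedule satisfies (b). The same implication holds for BR operators which satisfy \eqref{eq:sqne} with a positive constant in front of $\|Tx-x\|^2$, such as BR averaged nonexpansive operators. Indeed, that term was used only to obtain $\sum_k\EE_k<\infty$.
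\end{rem}

Here are some conditions which are easy to check.

\begin{cor}\label{cor:easy}
Let $(T_i)_{i\in I}$ be BR cutters such that $F\ne\emptyset$ and $(F_i)_{i\in I}$ is boundedly regular. Then Algorithm \ref{alg} converges strongly to a point of $F$ in each of the following cases.
\begin{itemize}
\item[(i)] $\sum_k\min_ia_k(i)=\infty$.
\item[(ii)] $\sum_j\min\{\min_iA(Q_j,i),1/|Q_j|\}=\infty$ for some disjoint nonempty intervals $Q_j$.
\item[(iii)] For some $L$ there are infinitely many disjoint intervals, of any lengths, in each of which every iteration has a single string with a single index, all the indices occur, and the index changes fewer than $L$ times.
\end{itemize}
\end{cor}

\begin{proof}
We verify (C2) for the basic pattern. In (ii) use $1+\nu_1(Q_j)\le2|Q_j|$. Case (i) is (ii) with $Q_j=\{j\}$. For an interval $Q$ as in (iii), every subinterval with $\nu>0$ contains a change of index. So $\nu_L(Q)=0$ and $\chi_L(Q)=1$.
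\end{proof}

If every $\Omega_k$ is fit and all the weights are at least $\Delta$, then $a_k(i)\ge\Delta$. Thus \cite[Theorem 17]{CNR} is contained in case (i). Case (ii) includes intermittent and quasi-cyclic controls with weights bounded away from zero. Case (iii) allows arbitrarily fast growth of the gaps between appearances of an index.

Next we determine the patterns for which the necessary condition (C1) is already sufficient. Let $\mathcal G$ be the graph whose vertices are the subsets of $I$ outside $\KK\cup\UU$, two vertices being adjacent if one contains the other. A connected component of $\mathcal G$ \emph{covers} $I$ if the union of its vertices is $I$.

\begin{thm}\label{thm:pattern}
Statement (a) of Theorem \ref{thm:main} holds for every schedule satisfying (C1) if and only if no component of $\mathcal G$ covers $I$. If a component covers $I$, then (a) fails for a schedule in which every $\Omega_k$ is fit and, for each $i$, $a_k(i)=1$ infinitely often.
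\end{thm}

\begin{proof}
Suppose that (C1) holds and (a) fails. By Theorem \ref{thm:main} there is an escape partition. Define $\mu_n$ and $D_n$ by \eqref{eq:Dn}, and put $Z_n:=I\setminus D_n$. Then $Z_n\notin\UU$. For large $n$ we have $\nu(W_n)>\mu_n+\mu_{n+1}$, so there is $S_n\notin\KK$ with $S_n\subseteq Z_n\cap Z_{n+1}$. The closure properties of $\KK$ and $\UU$ give $Z_n\notin\KK$ and $S_n\notin\UU$. Hence all $Z_n$ with large $n$ lie in one component of $\mathcal G$. By (C1) and $\sum_n\mu_n<\infty$, each index belongs to infinitely many $Z_n$. So this component covers $I$.

Conversely, suppose that a component covers $I$. Then there is a periodic sequence of vertices $(J_n)$, with union $I$, in which consecutive terms are adjacent. Fix $\vartheta>1$ and split $\NN$ into consecutive intervals with $|W_n|=\lceil(n+1)^\vartheta\rceil$. For $k\in W_n$ use the string $J_n$ with weight $1-2^{-k-1}$ and the string $I$ with weight $2^{-k-1}$. Every $\Omega_k$ is fit, and $a_k(i)=1$ for $i\in J_n$. Since $J_n\notin\KK$, we have $\nu_L(W_n)\ge\lfloor|W_n|/L\rfloor$. The set $J_n\cup J_{n+1}$ is a vertex, so every member of $\UU$ has an index outside it. This gives
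\[
\mu(W_n\cup W_{n+1})\le\sum_{k\in W_n\cup W_{n+1}}2^{-k-1}.
\]
Thus $(W_n)$ is an escape partition, and (a) fails.
\end{proof}

\begin{cor}\label{cor:three}
Let $(T_i)_{i\in I}$ be BR cutters such that $F\ne\emptyset$ and $(F_i)_{i\in I}$ is boundedly regular. Suppose that $m\le3$ or, more generally, that every subfamily of at most $m-2$ of the sets $F_i$ is boundedly regular. Then Algorithm \ref{alg} converges strongly to a point of $F$ for every schedule satisfying (C1). For each $m\ge4$, the assertion is false with $m-3$ in place of $m-2$.
\end{cor}

\begin{proof}
Take $\UU=\{I\}$ and $\KK=\{J\mid|J|\le\max\{1,m-2\}\}$. All the vertices of $\mathcal G$ have $m-1$ elements, so they are isolated and no component covers $I$. If instead $m\ge4$ and $\KK=\{J\mid|J|\le m-3\}$, then the path $I\setminus\{1\}$, $I\setminus\{1,2\}$, $I\setminus\{2\}$ lies in a component which covers $I$.
\end{proof}

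With one-element strings, Corollary \ref{cor:three} is a Hilbert space version of the block-iterative theorem of \cite{AC}. Together with Remark \ref{rem:relax}, it also shows that in \cite[Theorem 7.14]{BNP} the subfamilies of $m-1$ sets need not be boundedly regular. Our last corollary gives the exact power by which the gaps may grow when only the whole family is boundedly regular.

\begin{cor}
Let $m\ge4$ and $\sigma\ge0$, and take the basic pattern. Consider the schedules for which there is $C>0$ such that $A([k,k+Ck^\sigma),i)\ge1$ for all $k\ge1$ and $i\in I$. Statement (a) of Theorem \ref{thm:main} holds for all of them if and only if $\sigma\le1/2$.
\end{cor}

\begin{proof}
Let $\sigma\le1/2$. Put $k_1:=1$ and $k_{j+1}:=k_j+\lceil Ck_j^{1/2}\rceil$. Then $k_j=O(j^2)$ and $k_{j+1}-k_j=O(j)$, so Corollary \ref{cor:easy}(ii) applies to $Q_j=[k_j,k_{j+1})$.

Let $\sigma>1/2$. The path in the preceding proof shows that a component of $\mathcal G$ covers $I$. Use the schedule from the proof of Theorem \ref{thm:pattern}, with $\vartheta>1$ so close to $1$ that $\vartheta/(1+\vartheta)\le\sigma$. If $1\le k\in W_n$, then by periodicity every index receives weight $1$ within the next $O((n+1)^\vartheta)=O(k^{\vartheta/(1+\vartheta)})$ iterations. So this schedule is of the stated kind, and (a) fails for it.
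\end{proof}

\section{Concluding Comments}\label{sec:concl}

For the class of problems treated in \cite{CNR}, Theorem \ref{thm:main} settles which strings and weights make the ROC DSA method solve the CFPP. Once every index has infinite total weight, neither small weights nor long absences of an index cause divergence by themselves. Divergence requires sustained alternation of at least two operators while two others are almost absent, which is why it first occurs for four operators.

The necessity of (C2) does not come from poor behavior of the sets: in Proposition \ref{prop:counter} they are unit balls of closed subspaces and satisfy the linear error bound \eqref{eq:linreg}. It does use the freedom to choose general continuous BR cutters. For narrower classes, such as metric projections or firmly nonexpansive BR operators, (C1) and (C2) remain sufficient, but we do not claim that (C2) is necessary.

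\begin{thebibliography}{99}

\bibitem{AC} R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, \emph{Linear Algebra Appl.} 120 (1989), 165--175.

\bibitem{BC} K. Barshad and Y. Censor, Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270 (2026).

\bibitem{Bauschke} H. H. Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, \emph{Trans. Amer. Math. Soc.} 347 (1995), 1365--1373.

\bibitem{BB} H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

\bibitem{BNP} H. H. Bauschke, D. Noll and H. M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 421 (2015), 1--20; arXiv:1402.5460.

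\bibitem{Cegielski} A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces}, Lecture Notes in Mathematics 2057, Springer, 2012.

\bibitem{CEH} Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 101--113.

\bibitem{CNR} Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).

\bibitem{CRZ} Y. Censor, D. Reem and M. Zaknoon, A generalized block-iterative projection method for the common fixed point problem induced by cutters, \emph{J. Global Optim.} 84 (2022), 967--987.

\bibitem{Combettes} P. L. Combettes, Hilbertian convex feasibility problem: convergence of projection methods, \emph{Appl. Math. Optim.} 35 (1997), 311--330.

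\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{KRZ} V. I. Kolobov, S. Reich and R. Zalas, Weak, strong, and linear convergence of a double-layer fixed point algorithm, \emph{SIAM J. Optim.} 27 (2017), 1431--1458; arXiv:1703.09426.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections, \emph{Israel J. Math.} 219 (2017), 271--286.

\bibitem{Szwarc} R. Szwarc, Convergence of weighted averages of relaxed projections, arXiv:0709.2245 (2007).

\bibitem{Tseng} P. Tseng, On the convergence of the products of firmly nonexpansive mappings, \emph{SIAM J. Optim.} 2 (1992), 425--434.

\bibitem{TB} P. Tseng and D. P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, \emph{Math. Programming} 38 (1987), 303--321.

\end{thebibliography}
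\end{document}
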